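\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Asymptotically Optimal Block Time of Deterministic Byzantine Fault--Tolerant Consensus over Random Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blockchains based on PBFT finalize a block after a proposal and two phases of voting, and stochastic models of their block time therefore add up three broadcasts.
In this paper, we show that one of these broadcasts can be saved without giving up safety or resilience.
We consider $N\ge 3f+1$ validators, where the fault bound $f$ is at least a fixed fraction of $N$.
At most $f$ validators are silent, and the other $m$ communicate by uniform push gossip, with messages of unrestricted size, once they have heard from an honest proposer.
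First, we give a commit rule under which it suffices that groups of validators jointly hold enough votes.
It contains both the PBFT rule and the optimal two--round rule, and apart from ties it cannot be weakened.
Next, we prove that with a long enough timeout it finalizes in time $2\ln m+2\ln(m/s)$ to first order, where $s=m-2f$, and that no deterministic protocol is faster.
PBFT needs at least $\ln m$ more, to first order.
Finally, we show that PBFT--type voting, with a quorum that is a fixed fraction of $m$ below one, has a limiting block time distribution made of exactly two Gumbel variables, whatever the number of phases.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In a Byzantine fault--tolerant blockchain, one validator proposes a block and the others exchange signed votes until the block is final.
We call the time from the proposal to its finalization by a given validator the block time.
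In a chain without pipelining, the next proposer has to wait this long before it can proceed.
Practical Byzantine Fault Tolerance (PBFT)\cite{CL1999} and Tendermint\cite{BKM2018} spend this time on three phases.
The block is distributed, each validator collects a quorum of first votes, and each validator then collects a quorum of second votes.

Fujihara\cite{F2024} modeled the communication among validators as random gossip and treated the block time as the sum of three independent broadcast times, each with a Gumbel distribution.
The aim was to let designers derive the block time from the number of validators instead of tuning it by experiment.
Behind this aim lies a question that the analysis of a single protocol cannot answer: how short can the block time of \emph{any} safe protocol be on such a network?

At first sight, three broadcasts seem unavoidable.
With $N$ validators and $f$ faults, finality requires three message delays whenever $N\le 5f-2$\cite{ANRX2021,KTZ2021}.
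However, this bound does not say how many validators have to hear from each other in the middle step.
Under gossip, hearing from a few validators takes constant time, whereas hearing from a quorum takes logarithmic time.

In this paper, we work out what the middle step must accomplish, and we derive the optimal block time from it.
Throughout, validators have equal weight, protocols are deterministic, only validators reached by the proposer transmit, and message size is not limited.
Let $m\ge N-f$ be the number of active validators, and let $s=m-2f$.
Our contributions are as follows:
\begin{itemize}
\item We give a protocol for $N\ge3f+1$ whose commit rule is an expansion condition on who has seen whose votes (Theorem~\ref{thm:safe}).
For $f\ge3$, no protocol can finalize in all the communication patterns that satisfy this rule and in one that strictly violates it (Theorem~\ref{thm:max}).
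\item When $f$ is at least a fixed fraction of $N$, we prove that the optimal block time over all protocols is $2\ln m+2\ln(m/s)$ to first order, and that our protocol attains it if its timeout is long enough (Theorem~\ref{thm:time}).
The error is bounded in probability when $s$ is proportional to $m$.
PBFT needs at least $3\ln m+2\ln(m/s)-O(1)$.
\item For PBFT--type voting with $r$ phases and a quorum fraction tending to $\theta\in(0,1)$, we prove that the block time minus $(r+1)\ln m$ converges in law to an explicit constant plus two independent Gumbel variables (Theorem~\ref{thm:law}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:theory} contains the model, the protocol, and the theorems.
Section~\ref{sec:discussion} discusses the case $N=3f+1$ and the cost of testing the rule, and Section~\ref{sec:conclusion} concludes.
Two probabilistic proofs are given in the appendices.

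\section{Related works}\label{sec:related}

The broadcast process of \cite{F2024} corresponds, in continuous time, to first--passage percolation on the complete graph.
Its limit laws are due to Janson\cite{J1999}, whose results show that the time to inform everybody already involves two Gumbel variables.
Thresholds for time--respecting paths in related models are given in \cite{CRRZ2020}.
He and Fujihara\cite{HF2026} replaced the full broadcast by a quorum completion time in a direct multicast model, combined the phases sequentially, and fitted the result to mainnet data.
Neither \cite{F2024} nor \cite{HF2026} treats the overlap of the phases or gives a lower bound for general protocols.

Latency counted in message delays is well understood.
Two delays suffice with $p\le f$ unresponsive validators if $N\ge3f+2p+1$\cite{MA2006}.
The exact threshold is $N\ge\max\{3f+2p-1,3f+1\}$\cite{KTZ2021}; see \cite{ANRX2021} for $p=f$.
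These two improvements ignore a proposer that has been caught equivocating and wait for one more report.
We apply this idea to every validator that is caught.
Probabilistic protocols such as \cite{AHADB2024} use small quorums at the price of a positive probability of disagreement, which we do not allow.

The work closest to our protocol is KCensus\cite{BMSAG2026}.
For crash faults, it describes a fast path by the votes that each participant has witnessed, characterizes which fast paths can coexist, and optimizes them for fixed, known latencies.
Our protocol has the same outline of acknowledgments, frozen reports, and a fallback.
Byzantine validators can lie in their reports, so the commit rule, the recovery rule, and the lower bound are different here.
Minimal commit rules within a class of round--based DAG protocols are studied in \cite{KPT2026}.
The notion of optimality in Theorem~\ref{thm:max} is in the spirit of unbeatable consensus\cite{CGM2014}.

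\section{Theoretical analysis}\label{sec:theory}

\subsection{Protocols and gossip}

Let $V$ be a set of $N\ge3f+1$ validators, where $f\ge3$.
Up to $f$ of them are Byzantine, and signatures cannot be forged.
The network is partially synchronous\cite{DLS1988}: delays are arbitrary until some unknown time and bounded afterwards.
Validators may have perfect clocks.
The proposer $\ell\in V$ obtains a block at time $0$.
A \emph{protocol} is a deterministic algorithm in which every honest validator eventually finalizes a block or the empty value $\bot$ (termination), and no two honest validators finalize different values (agreement).

Block time is measured on the following schedule.
A fixed set $A$ of $m\ge N-f$ validators is honest and active, and the others are silent.
The set $A$ contains $\ell$ and an \emph{observer} $d\ne\ell$, such as the next proposer.
For each ordered pair of distinct $a,b\in A$, \emph{calls} from $a$ to $b$ form an independent Poisson process of rate $1/m$.
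A validator is \emph{informed} if it is $\ell$ or has been called by an informed validator.
A call by an informed $a$ hands $b$ all the messages that $a$ has so far addressed to $b$, including relayed ones.
Other calls deliver nothing.
The block time is the time at which $d$ finalizes the proposed block.

For $m=N$, this is the model of \cite{F2024} with its steps placed at the points of a Poisson process of rate $N$.
We put
\begin{equation}
s=m-2f\ge1,\qquad \Lambda=\ln(m/s).
\end{equation}
The inequalities $m\ge N-f$ and $N>3f$ give
\begin{equation}
s/2\le m-(N+f)/2<s. \label{eq:slack}
\end{equation}

A \emph{chain} is a sequence of calls at increasing times, each made by the receiver of the previous one.
We say that $a$ \emph{reaches} $b$ in a time interval if $a=b$ or the interval contains a chain from $a$ to $b$.
The state of $d$ depends only on the calls that lie on chains from $\ell$ to $d$.
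Accordingly, a \emph{pattern} consists of an observer $d\neq\ell$, an end time, and finitely many calls up to that time, each lying on a chain from $\ell$ to $d$.
In its \emph{run} with block $x$, everyone follows the protocol and only these calls take place.

For a pattern, let $Q$ consist of $\ell$, $d$, and all validators involved in a call.
For $b\in Q$, let $K(b)$ be the set of validators that reach $b$ within the pattern, and let $K(B)=\bigcup_{b\in B}K(b)$.
Thus $d$ can know the votes of $Q$, and it can know that $b$ has seen the votes of $K(b)$.

\subsection{A commit rule based on expansion}

The \emph{expansion rule} consists of the conditions
\begin{equation}
|Q|>\frac{N+f}{2} \label{eq:E1}
\end{equation}
and
\begin{equation}
|K(Q\setminus W)|+|W|>\frac{N+3f}{2} \label{eq:E2}
\end{equation}
for every $W\subseteq V$ with $\ell\in W$ and $f<|W|<2f$.

The rule holds if $2f+1$ validators have each seen more than $(N+f)/2$ votes, so it follows from the PBFT rule.
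In a two--round pattern with $|Q|=N-p$ and $p\le f$, we have $K(b)=\{\ell,b\}$ for $b\ne d$, and the rule reduces to $N\ge3f+2p-1$, the threshold of \cite{KTZ2021}.
For $N=3f+1$ and $|Q|=2f+1$, it asks that any $k$ members of $Q\setminus\{\ell\}$, for $2\le k\le f$, have \emph{together} seen $f+k$ votes.

Our protocol uses a known result as a fallback.
For $N\ge3f+1$, if every honest validator eventually supplies an input satisfying a public predicate, then Tendermint makes all honest validators decide one common value satisfying that predicate\cite{BKM2018}.
All messages below are signed, sent to everyone, and relayed.
\begin{enumerate}
\item \emph{Vote.} The proposer signs its block, and this signature is its vote.
Every other validator votes for the first block signed by $\ell$ that it receives, and for no other.
Each vote includes the vote of $\ell$.
\item \emph{Acknowledge.} Whenever a validator's set of votes for its own block grows, it signs the list of these voters.
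\item \emph{Commit.} A validator takes $Q$ to be its own list and $K(b)$ to be the longest list for the same block that it holds from $b$, or $\emptyset$ if there is none.
It finalizes the block if the expansion rule holds.
\item \emph{Report.} At a timeout, a validator stops steps 1--3 for good.
It signs a report containing all the votes it holds for its own block, if any.
\item \emph{Recover.} A set of reports from $N-f$ distinct validators is \emph{admissible} if it does not contain votes by one of these validators for two different blocks.
Each validator inputs an admissible set to the fallback.
In the decided set, the \emph{score} of a block is the number of its voters that are reporters plus \emph{twice} the number that are not.
The block with the highest score is finalized, with ties broken in a fixed order.
If no vote appears, $\bot$ is finalized.
\end{enumerate}

\begin{theorem}\label{thm:safe}
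This algorithm satisfies agreement and termination.
In the run of any pattern that satisfies the expansion rule and ends before the timeout, the observer finalizes the proposed block.
\end{theorem}
\begin{IEEEproof}
The second statement holds because the sets in step 3 are then those of the pattern.

For termination, a validator discards the reports of all validators that it has seen vote twice.
Honest reports are never discarded, so it eventually holds an admissible set, and the fallback decides.

Two sets satisfying (\ref{eq:E1}) share more than $f$ members, one of which is honest.
Hence step 3 cannot finalize two different blocks at honest validators.
Now suppose that an honest $d$ finalizes $x$ in step 3 with sets $Q$ and $K(\cdot)$.
We show that $x$ wins in every admissible set.

Let $R$ be the reporters, let $T=V\setminus R$, so that $|T|=f$, and let $Z$ be the Byzantine validators.
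Let $X$ be the validators whose votes for $x$ appear in the reports, and put $B=(Q\cap R)\setminus Z$.
Members of $B$ are honest, and they voted and acknowledged before reporting, so $B\cup K(B)\subseteq X$.
Since $|Q|>2f$, the set $B$ is nonempty and $x$ appears.

Suppose that another block $y$ appears, with voter set $Y$.
Put $u=|X\cap T|$ and $w=|Y\cap T|$.
The proposer lies in $X\cap Y$, so it is Byzantine and belongs to $T$.
In particular, $w\ge1$.
We claim that
\begin{equation}
|X|>(N-f)/2+w. \label{eq:key}
\end{equation}
If $d\in R$, then $Q\subseteq X$, and (\ref{eq:key}) follows from (\ref{eq:E1}) and $w\le f$.
Otherwise $d\in T\setminus Y$, so $w\le f-1$.
Honest members of $Q$ are not in $Y$, and therefore
\[
\ell\in Q\setminus B\subseteq Z\cup(T\setminus Y).
\]
We can thus enlarge $Q\setminus B$ to a set $W$ of size exactly $2f-w$.
Then $K(Q\setminus W)\subseteq X$, and (\ref{eq:E2}) gives (\ref{eq:key}).

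The score of $x$ is $|X|+u$.
By admissibility, $X\cap R$ and $Y\cap R$ are disjoint, so the score of $y$ is at most $N-f-(|X|-u)+2w$.
By (\ref{eq:key}), this is less than $|X|+u$.
\end{IEEEproof}

\subsection{Patterns in which no protocol can commit}

We say that a protocol \emph{finalizes $x$ in a pattern} if the observer finalizes $x$ in the run with block $x$.
Our lower bounds rest on the next lemma, which carries the indistinguishability method of \cite{MA2006,ANRX2021,KTZ2021} over to arbitrary patterns.
Primes refer to the second pattern.

\begin{lemma}\label{lem:conflict}
Let $P,P'$ be patterns, and let $B\subseteq Q\setminus\{\ell\}$ and $B'\subseteq Q'\setminus\{\ell\}$.
Suppose that $X=K(B)$ and $Y=K'(B')$ satisfy $X\cap Y\subseteq\{\ell\}$.
Suppose that $T,Z,Z'$ each contain $\ell$, have size at most $f$, and satisfy
\begin{align*}
d&\notin Z, & Q\setminus B&\subseteq Z\cup T, & Y\cap Q&\subseteq Z,\\
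d'&\notin Z', & Q'\setminus B'&\subseteq Z'\cup T, & X\cap Q'&\subseteq Z'.
\end{align*}
Then no protocol finalizes a block $x$ in $P$ and a different block $y$ in $P'$.
\end{lemma}
\begin{IEEEproof}
Let $P_B$ consist of the calls of $P$ that begin a chain ending in $B$.
It involves only members of $X$.
It contains all calls into $B$, and with any call it contains all earlier calls into the caller.
By induction on time, its calls have the same contents whether we run $P_B$ or $P$.
Define $P'_{B'}$ likewise.
Let $t$ exceed both end times, and let $R=V\setminus T$.

In a first execution, $T$ is Byzantine.
Until time $t$, we run $P_B$ with $x$ and $P'_{B'}$ with $y$, and we deliver nothing else.
Only $\ell$ may have to play two roles.
After $t$, nothing from $T$ arrives, and messages within $R$ are delivered promptly.
The members of $R$ finalize a common value $v$ by some time $t'$.
By symmetry, assume $v\ne x$.

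In a second execution, $Z$ is Byzantine.
Until time $t$, we run all of $P$ with $x$ and $P'_{B'}$ with $y$.
This is possible because a validator needed in both runs lies in $Y\cap Q\subseteq Z$.
The honest observer $d$ finalizes $x$.

Every honest member of $R$ now has the same history as in the first execution.
Indeed, if it lies in $Q$, then it lies in $B$ and outside $Y$, and otherwise it takes no part in $P$ or $P_B$.
Every member of $Z\cap R$ has received at least the calls that it received in the first execution, with the same contents, so it can adopt its state from that execution.
From time $t$ on, let these validators act as they did there, deliver messages within $R$ as there, and delay all messages from $T$ beyond $t'$.
Partial synchrony permits this.
The set $R\setminus Z$ is nonempty, and its members finalize $v\ne x$, which violates agreement.
\end{IEEEproof}

A pattern \emph{strictly violates} the expansion rule if (\ref{eq:E1}) or an instance of (\ref{eq:E2}) holds with $<$ in place of $>$.
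When $N-f$ is odd, as it is for $N=3f+1$, every violation is strict.

\begin{theorem}\label{thm:max}
Fix a positive end time and two blocks $x\ne y$.
A protocol that finalizes $y$ in every pattern satisfying the expansion rule does not finalize $x$ in any pattern that strictly violates it.
\end{theorem}
\begin{IEEEproof}
Suppose that it finalizes $x$ in such a pattern $P$.

First let $|Q|<(N+f)/2$.
Choose $Z\subseteq Q\setminus\{d\}$ of size $\min\{f,|Q|-1\}$ with $\ell\in Z$.
The set $Q'=(V\setminus Q)\cup Z$ satisfies (\ref{eq:E1}).
A pattern on $Q'$ with $K'(b)=Q'$ for all $b$ and with observer $d'\notin Q$ therefore satisfies the rule.
If $Z$ is Byzantine, both runs can take place in one execution, and $d$ and $d'$ disagree.

Now let $|Q|\ge(N+f)/2>2f$, and let $W$ strictly violate (\ref{eq:E2}).
Exchanging members of $W\setminus Q$ for members of $Q$ preserves the violation, so we assume $W\subseteq Q$.
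Write $|W|=2f-w$ with $1\le w\le f-1$, and put $B=Q\setminus W$ and $X=K(B)$.
Then $\ell\in X$ and
\begin{equation}
|X|<(N-f)/2+w. \label{eq:smallX}
\end{equation}
Since $K(d)=Q$, this forces $d\in W$.
It also gives $|X\cap W|=|X|-|B|<f$, and hence $|W\setminus X|>f-w$.

Choose $T_0\subseteq W$ of size $f-w$ that contains $d$ and otherwise avoids $X$.
Put
\[
Z=W\setminus T_0,\qquad Y=\{\ell\}\cup\bigl(V\setminus(X\cup T_0)\bigr).
\]
Then $|Z|=f$, and $|Y|>(N-f)/2>w$ by (\ref{eq:smallX}).
Choose $T_1\subset Y$ of size $w$ with $\ell\in T_1$, and put $T=T_0\cup T_1$ and $B'=Y\setminus T_1$.
Choose $Z'\subseteq X$ of size $\min\{f,|X|\}$ with $\ell\in Z'$, and put $Q'=(V\setminus X)\cup Z'$.
Either $Q'=V$ or $|Q'|=N-|X|+f$, and in both cases
\begin{equation}
|Q'|+w>(N+3f)/2. \label{eq:Qprime}
\end{equation}
As $T\cap X\subseteq\{\ell,d\}$ and $f\ge3$, we can choose $d'\in T\setminus X$.

The pattern $P'$ has four stages.
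First $\ell$ calls all of $Q'$, then all of $Y$ call all of $B'$, then all of $Q'$ call all of $Q'\setminus B'$, and finally all of $Q'$ call $d'$.
Thus $K'(b)=Y$ for $b\in B'$, and $K'(b)=Q'$ otherwise.

Condition (\ref{eq:E1}) follows from (\ref{eq:Qprime}).
To check (\ref{eq:E2}) for a set $W'$, note that $Q'\setminus W'$ is nonempty.
If it is not contained in $B'$, then (\ref{eq:E2}) follows from (\ref{eq:E1}).
Otherwise $|W'|\ge|Q'|-|B'|$, so $|Y|+|W'|\ge|Q'|+w$, and (\ref{eq:Qprime}) applies.
The protocol therefore finalizes $y$ in $P'$.
The sets just chosen satisfy the hypotheses of Lemma~\ref{lem:conflict}, which is a contradiction.
\end{IEEEproof}

\subsection{Stochastic process of a single broadcast}

Let $G$ denote a Gumbel variable, with distribution function $\Gamma(v)=e^{-e^{-v}}$, and let $L$ denote a logistic variable, with distribution function $\sigma(v)=1/(1+e^{-v})$.
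The following facts are standard; compare \cite{J1999}.

\begin{lemma}\label{lem:single}
Let $I(t)$ be the set that a given validator reaches in $(0,t]$.
\begin{enumerate}
\item $E|I(t)|\le e^t$.
\item For $0<\eta<1$, the time until $|I|\ge(1-\eta)m$ has mean at most $\ln m+\ln(1/\eta)+O(1)$ and variance $O(1)$.
\item Let $k=\lceil m^{1/3}\rceil$, and let $\zeta$ be the time at which $|I|$ becomes $k$.
As $m\to\infty$, $\zeta-\ln k$ converges in law to $G$, and $|I(\zeta+\ln(m/k)+v)|/m\to\sigma(v)$ in probability, uniformly for bounded $v$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The sojourn times at sizes $i=1,\dots,m-1$ are independent exponentials of rate $i(m-i)/m\le i$ and mean $1/i+1/(m-i)$.
This gives 1) and 2).
Up to a term of mean $O(k/m)$, $\zeta$ is a sum of exponentials of rates $1,\dots,k-1$.
This sum has the law of the maximum of $k-1$ independent unit exponentials, which gives the Gumbel limit.
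For fixed $p\in(0,1)$, the time from size $k$ to size $\lceil pm\rceil$ has mean $\ln(m/k)+\sigma^{-1}(p)+o(1)$ and variance $o(1)$.
Monotonicity of $|I|$ completes 3).
\end{IEEEproof}

Reversing time and the direction of all calls preserves their law.
Hence the lemma also describes the set that reaches a given validator in an interval that grows backwards.

Condition (\ref{eq:E2}) involves exponentially many sets, so we need an estimate that holds for all sets at once.
A validator is \emph{reached through $S$} by time $t$ if $\ell$ reaches some $a\in S$ and $a$ afterwards reaches that validator, all within $(0,t]$.

\begin{lemma}\label{lem:relay}
Let $0<\delta\le1/15$ and $\varepsilon>0$.
There is a constant $C$ such that the following holds for every integer $1\le k\le\delta m$, with $\lambda=\ln(m/k)$.
With probability at least $1-\varepsilon$, for every $S\subseteq A$ of size $k$, at least $(1-\delta)m$ validators are reached through $S$ by time $\ln m+2\lambda+C\ln\lambda$.
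\end{lemma}

The proof is given in Appendix A.

\subsection{Optimal block time}

Let $\tau_*$ be the first time at which the pattern of $d$ satisfies the expansion rule.
By Theorem~\ref{thm:safe}, it is the block time of our protocol whenever the timeout is later than $\tau_*$.

For comparison, consider voting in $r$ phases with quorum $q$, in which all messages are relayed.
A validator casts its first vote when it is informed, and it casts vote $j+1$ when it holds $q$ votes of phase $j$.
Let $\tau_r$ be the time at which $d$ holds $q$ votes of phase $r$.
The normal operation of PBFT and Tendermint is the case $r=2$ with $q>(N+f)/2$.

\begin{theorem}\label{thm:time}
For all $\gamma,\varepsilon>0$, there is a constant $C$ such that the following holds whenever $\gamma N\le f<N/3$ and $m\ge N-f$.
\begin{enumerate}
\item[(a)] With probability at least $1-\varepsilon$,
\[
\tau_*\le2\ln m+2\Lambda+C\ln(2+\Lambda).
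\]
\item[(b)] For every protocol and every proposed block, with at most one exceptional block, the probability that $d$ finalizes it by time
\[
2\ln m+2\Lambda-C
\]
is at most $\varepsilon$.
This holds even if the protocol knows $A$.
\item[(c)] For $q>(N+f)/2$, with probability at least $1-\varepsilon$,
\[
\tau_2>3\ln m+2\Lambda-C.
\]
\end{enumerate}
\end{theorem}

By enlarging $C$, we may assume in the proofs that $m$ is large and $\varepsilon\le1/4$.

\begin{IEEEproof}[Proof of (a)]
Call a pair $(S_1,S_2)$ of subsets of $A$ \emph{linked} if some chain from $\ell$ to $d$ visits $S_1$ and then, or at the same point, visits $S_2$.
Put $\delta=\gamma/5$ and $k=\min\{\lceil s/2\rceil,\lfloor\delta m\rfloor\}$, so that $\lambda=\ln(m/k)=\Lambda+O(1)$.

Suppose that (\ref{eq:E2}) fails for $W$, with $|W|=2f-w$.
Then $S_1=A\setminus K(Q\setminus W)$ and $S_2=A\setminus W$ are not linked, and (\ref{eq:slack}) gives
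\[
|S_1|\ge s/2+f-w,\qquad |S_2|\ge s+w.
\]
If (\ref{eq:E1}) fails, then $S_1=A\setminus Q$ and $S_2=A$ are not linked, and $|S_1|\ge s/2$.
In either case, both sets have at least $k$ members and one has at least $f/2$.
It suffices to link all such pairs.

Take a first window of length $\ln m+2\lambda+O(\ln\lambda)$ and a second of length $\ln m+O(1)$.
By Lemmas~\ref{lem:relay} and~\ref{lem:single}, the following holds with probability at least $1-\varepsilon/2$.
In the first window, all but $\delta m$ validators are reached through each set of size $k$.
In the second, all but $\delta m$ validators reach $d$.
Since $2\delta m<f/2$, every pair with $|S_1|\ge k$ and $|S_2|\ge f/2$ is then linked.
Time reversal exchanges $\ell$ with $d$ and $S_1$ with $S_2$, so it gives the same probability bound for the remaining pairs.
\end{IEEEproof}

For (b) and (c), let $\kappa\le1/8$ be a small constant, to be chosen last, and put $z=\ln(1/\kappa)$.
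We say \emph{typically} for ``except with probability $O(\kappa)$,'' where the implied constant depends only on $\gamma$ and $\varepsilon$.
We use two kinds of window.
\begin{itemize}
\item A \emph{long} window has length $\ln m-z$.
The set that a given validator reaches in it has mean size at most $\kappa m$, and so does the set that reaches a given validator.
\item A \emph{short} window has length $\Lambda-z$ and is used only if $s\le\kappa m$.
Among $m/2$ or more validators chosen independently of its calls, typically at least $2s$ make no call in it.
Indeed, their number is binomial with mean at least $s/(2\kappa)$, and Chebyshev's inequality applies.
The same holds for receiving no call.
\end{itemize}

\begin{IEEEproof}[Proof of (b)]
Take $C=4z$.
It suffices to show that, of any two blocks $x\ne y$, one is finalized in time with probability at most $\varepsilon$.

\emph{Case $s>\kappa m$.}
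The available time is covered by two long windows.
Each member of $Q$ is reached by $\ell$ in the first or reaches $d$ in the second, so typically $|Q|\le f/2$.
If both blocks were finalized in patterns of this size, Lemma~\ref{lem:conflict} would be contradicted with $B=B'=\emptyset$, $T=Q\cup Q'$, and $Z=Z'=\{\ell\}$.
One of the blocks is therefore finalized with probability $O(\kappa)\le\varepsilon$.

\emph{Case $s\le\kappa m$.}
Put $h=\lfloor\varepsilon(m-2)/2\rfloor$.
Call $U\subseteq A\setminus\{\ell,d\}$ a \emph{witness} for a pattern if $|U|=h$ and some $S\subseteq U$ of size $s+1$ satisfies $K(S\cap Q)\subseteq U\cup\{\ell\}$.

We first show that a witness typically exists.
Divide the available time into a long, a short, a short, and a long window.
Let $I$ be the set reached by $\ell$ in window 1, and let $J$ be the set that reaches $d$ in window 4.
Typically $|J|\le m/4$, and we can choose a set $S$ of $s+1$ validators outside $J\cup\{\ell\}$ that make no call in window 3.
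We make this choice using only windows 3 and 4.
The set $M$ that reaches $S$ in window 2 then has mean size at most $(s+1)e^{\Lambda-z}\le2\kappa m$.
By Markov's inequality and symmetry among validators, typically $|I\cup M|\le h$ and $d\notin I\cup M$.

No chain from $S$ to $d$ starts after window 2, so every call of the pattern into $S$ lies in windows 1 and 2.
A chain of the pattern that ends in $S$ therefore either starts in window 1, from a member of $I$, or lies within window 2.
Hence $S\cup K(S\cap Q)\subseteq I\cup M$, and a witness exists.

Next, suppose that $x$ and $y$ are finalized in patterns on $A$ with disjoint witnesses $U\supseteq S$ and $U'\supseteq S'$.
Since $m-2h\ge f$, there is a set $T\subseteq A\setminus(U\cup U')$ of size $f$ containing $\ell$ and $d$.
Put
\[
B=S\cap Q,\qquad Z=\{\ell\}\cup\bigl(A\setminus(T\cup S)\bigr),
\]
and define $B',Z'$ likewise.
Then $|Z|=1+m-f-(s+1)=f$ and $K'(B')\subseteq U'\cup\{\ell\}\subseteq Z$, and the same holds with the two patterns exchanged.
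This contradicts Lemma~\ref{lem:conflict}.

Let $\mathcal F_x$ be the family of all witnesses of patterns on $A$, with observer $d$ and the given end time, in which $x$ is finalized.
Define $\mathcal F_y$ likewise.
We have shown that every member of $\mathcal F_x$ meets every member of $\mathcal F_y$.
Pyber's theorem\cite{P1986} states that two such families of $h$--subsets of an $n$--set, with $n\ge2h$, satisfy
\[
|\mathcal F_x|\,|\mathcal F_y|\le\binom{n-1}{h-1}^2.
\]
With $n=m-2$, one of them, say $\mathcal F_x$, contains at most a fraction $h/n\le\varepsilon/2$ of all $h$--subsets.

Whenever the random pattern has a witness, pick one of its witnesses uniformly.
The law of the calls is invariant under permutations of $A\setminus\{\ell,d\}$, so the result is a uniform $h$--subset.
Hence $x$ is finalized in time with probability at most $\varepsilon/2+O(\kappa)\le\varepsilon$.
\end{IEEEproof}

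\begin{IEEEproof}[Proof of (c)]
Take $C=5z$.
If $s>\kappa m$, three long windows cover the available time.
Typically at most $m/4$ first votes are cast in window 1.
Since $q>m/2$, a validator with a quorum at the end of window 2 must then be reached by $m/4$ validators within that window, an event of probability at most $4\kappa$.
So typically at most $m/4$ second votes are cast by then.
The same argument applies to $d$ in window 3.

If $s\le\kappa m$, use five windows that are alternately long and short, beginning with a long one.
By (\ref{eq:slack}), a quorum omits fewer than $s$ active validators.
Typically at least $m/2$ validators are uninformed after window 1, and $2s$ of them remain so after window 2.
A validator with a quorum after window 3 must be reached in that window by at least $s$ of these $2s$.
The mean number of such validators is at most $2\kappa m$.
Typically, therefore, $2s$ validators other than $d$ still have no quorum after window 4.
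At least $s$ of them must reach $d$ in window 5, which has probability $O(\kappa)$.
\end{IEEEproof}

\subsection{Block time distribution of PBFT--type voting}

We finally return to the distribution sought in \cite{F2024}.
We make no assumption that the phases are independent or that they do not overlap.

\begin{theorem}\label{thm:law}
Fix $r\ge1$, and let $m\to\infty$ with $q/m\to\theta\in(0,1)$.
Let $G,G'$ be Gumbel and $L,L'$ be logistic, all independent.
Define $\alpha$ and $\beta$ by
\[
\Pr(L+L'\le\alpha)=\Pr(G+L\le\beta)=\theta.
\]
Then, in law,
\begin{equation}
\tau_r-(r+1)\ln m\ \longrightarrow\ G+G'+\alpha+(r-1)\beta. \label{eq:law}
\end{equation}
\end{theorem}

The proof is given in Appendix B.
One Gumbel variable comes from the first few calls that spread the block, and the other from the last few calls that bring votes to the observer.
In between, the delays of individual validators average out, so a further phase adds only the deterministic amount $\ln m+\beta$.

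\section{Discussion}\label{sec:discussion}

\subsection{The case $N=3f+1$}

Suppose that $N=3f+1$, as in the analysis of Cosmos in \cite{F2024}, and that $q=2f+1$.
If at most $(1-\rho)f$ validators are silent, for a fixed $\rho>0$, then $\Lambda=O(1)$.
The optimal block time is then $2\ln N+O(1)$ in probability, whereas that of PBFT is $3\ln N+O(1)$.
If exactly $f$ validators are silent, the optimum rises to $(4+o(1))\ln N$, and PBFT needs at least $5\ln N-O(1)$.
These results are consistent with the lower bound of three message delays.
Votes still pass through other validators on their way to the observer, but in the first case this middle step takes only bounded time.

The limit in (\ref{eq:law}) has skewness $1.14/\sqrt2\simeq0.81$, while a sum of three independent Gumbel variables has skewness $1.14/\sqrt3\simeq0.66$.
The value measured for Cosmos in \cite{F2024} is $0.79$.
This agreement is only suggestive, since a real network has unequal stakes, unequal delays, and configured waiting periods.

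\subsection{Cost of testing the rule}

Testing (\ref{eq:E2}) directly takes exponential time, and Theorem~\ref{thm:time} does not charge for computation.
When $s\ge\rho m$ for a fixed $\rho>0$ and $m$ is large, the following polynomial--time test also gives block time $2\ln m+O(1)$ in probability.

At each integer time, every informed validator signs a log of the calls it has received.
For integers $i<i'$, let $H\subseteq Q$ be the validators whose logs for both times are held by $d$.
For $a,b\in H$, let $M_{ab}$ be the number of logged calls from $a$ to $b$ in $(i,i']$ if $a\in K(b)$, and $0$ otherwise.
Put $k=\lfloor|H|-(N+f)/2\rfloor$.

If $k\ge1$ and $M$ has no zero $k\times k$ submatrix, then the expansion rule holds.
Indeed, $H\setminus W$ has at least $k$ members, and they have jointly seen more than $|H|-k\ge(N+f)/2$ votes.
Let $\mu$ be the mean entry of $M$.
A zero $k\times k$ submatrix forces the cut norm of $(M_{ab}-\mu)$, that is, the largest absolute value of a submatrix sum, to be at least $\mu k^2$.
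An upper bound within a constant factor of the cut norm can be computed in polynomial time\cite{AN2006}.
The test accepts if $k\geq1$ and this bound is less than $\mu k^2$ for some $i,i'$.
Acceptance implies the rule even if some logs are false.

Under gossip, take $i=\ln m+O(1)$ and $i'=i+D$ for a large constant $D$.
By Lemma~\ref{lem:single}, with probability at least $1-\varepsilon$ we have $|H|\ge m-s/8$, and so $k\ge\rho m/4$, by time $2\ln m+O(1)$.
The call counts in $(i,i']$ are independent Poisson variables of mean $D/m$.
A Chernoff bound over the $4^m$ submatrices shows that, with probability tending to one, all submatrix sums are within $O(m\sqrt D)$ of their means.
The cut norm is then $O(m\sqrt D)$, while $\mu k^2\ge(D-O(\sqrt D))\rho^2m/16$.
Hence the test accepts when $D$ is large enough.

\section{Conclusion}\label{sec:conclusion}

We determined, to first order, the shortest block time of deterministic Byzantine consensus over uniform gossip when $f$ is proportional to $N$.
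The optimum is attained by a commit rule that asks groups of validators, rather than single validators, to hold enough votes, and it saves a whole broadcast over PBFT.
We also showed that the block time of PBFT--type voting with a fixed quorum fraction below one fluctuates like a sum of two Gumbel variables.

Several questions remain open.
The bounds in Theorem~\ref{thm:time}(a) and (b) differ by $O(\ln(2+\Lambda))$, and we have not found the limit law of $\tau_*$.
The polynomial--time test requires $s$ to be proportional to $m$.
For applications, it would be important to treat limited bandwidth, unequal stakes, and sparse peer graphs.

\section*{Appendix A: Proof of Lemma~\ref{lem:relay}}

Note that $\lambda>2$, and put $\eta=1/\lambda$, so that $k/m=e^{-\lambda}\le\eta<1/2$.
Let $\zeta_0$ be the first time at which $(1-\eta)m$ validators are informed.
By Lemma~\ref{lem:single}, $\zeta_0\le\ln m+\ln\lambda+O(1)$ with probability at least $1-\varepsilon/2$.

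Fix $S$, and suppose that exactly $i$ validators have been reached through $S$ at some time after $\zeta_0$.
Each of the others joins them at rate at least $i/m$.
A member of $S$ joins as soon as it is informed, which happens at rate at least $1-\eta$.
For $i<k$, at least $k-i$ members of $S$ have yet to join, so the total rate is at least
\[
(k-i)(1-\eta)+(m-k)\,i/m\ge(1-\eta)k.
\]
Put $\mu_i=(1-\eta)k$ for $0\le i<k$, and $\mu_i=i(m-i)/m$ for $k\le i<(1-\delta)m$.
The time after $\zeta_0$ until the count is at least $(1-\delta)m$ is stochastically dominated by a sum $\Sigma$ of independent exponentials with these rates.
We have $\mu_i\ge(1-\eta)k$ for all $i$, and
\[
E[\Sigma]=\sum_i\frac1{\mu_i}\le\lambda+O(1),\qquad \sum_i\frac1{\mu_i^2}\le\frac{12}{k}.
\]

Let $\xi=(1-\eta)^2k$, so that $\xi/\mu_i\le1-\eta$.
Comparing power series gives
\[
-\ln(1-y)\le y+y^2(1+\ln\lambda)\qquad(0\le y\le1-\eta).
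\]
Therefore $\ln E[e^{\xi(\Sigma-E[\Sigma])}]\le12k(1+\ln\lambda)$.
Moreover,
\[
\xi(\lambda+C'\ln\lambda)\ge k\bigl(\lambda-2+(C'/4)\ln\lambda\bigr).
\]
There are at most $e^{k(\lambda+1)}$ sets $S$.
By Markov's inequality and a union bound, the probability that one of them needs more than $E[\Sigma]+\lambda+C'\ln\lambda$ time after $\zeta_0$ is at most
\[
\exp\bigl\{-k\bigl((C'/4-12)\ln\lambda-15\bigr)\bigr\}.
\]
Since $\ln\lambda>\ln2$, this is at most $\varepsilon/2$ for a large constant $C'$.
Adding the bound on $\zeta_0$ proves the lemma.

\section*{Appendix B: Proof of Theorem~\ref{thm:law}}

Let $\tau_0(a)$ be the time at which $a$ is informed, and let $\tau_j(a)$ be the time at which it holds $q$ votes of phase $j$.
Thus $a$ casts vote $j+1$ at $\tau_j(a)$, and $\tau_r=\tau_r(d)$.
Take $k$ and $\zeta$ from Lemma~\ref{lem:single} for the broadcast from $\ell$, and put $t_0=\zeta+\ln(m/k)$.
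Then $t_0-\ln m$ converges in law to $G$.

Let $\Phi_0=\sigma$.
For $j\ge1$, let $c_j=\alpha+(j-1)\beta$ and $\Phi_j(v)=\Gamma(v-c_j)$.
The function
\[
\Psi_j(v)=\int\sigma(v-u)\,d\Phi_j(u)
\]
is continuous and strictly increasing, and $\Psi_j(c_{j+1})=\theta$ by the definition of $\alpha$ and $\beta$.
We prove by induction on $j$ that, for every $v$,
\begin{equation}
\frac1m\bigl|\{a:\tau_j(a)\le t_0+j\ln m+v\}\bigr|\to\Phi_j(v) \label{eq:profile}
\end{equation}
in probability.
The case $j=0$ is Lemma~\ref{lem:single}.

Assume (\ref{eq:profile}) for $j$.
Fix $v$ and $b\ne\ell$, and put $t=t_0+(j+1)\ln m+v$.
Let $J_b(y)$ be the set that reaches $b$ in $(y,t]$.
Let $\ln k+G_b$ be the time, measured backwards from $t$, that this set needs to grow to size $k$, truncated at $t-\zeta$.
The length $t-\zeta$ is deterministic.
By the strong Markov property and Lemma~\ref{lem:single}, $G_b$ is independent of $\zeta$ and is asymptotically Gumbel, and for each fixed $u$,
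\begin{equation}
\frac{|J_b(t_0+j\ln m+u)|}{m}-\sigma(v-u-G_b)\to0 \label{eq:back}
\end{equation}
in probability.

Let $n_b$ be the number of votes of phase $j+1$ that $b$ holds at time $t$.
Take a grid $u_0<u_1<\dots<u_n$ with spacing $h$.
Put $y_i=t_0+j\ln m+u_i$ and $A_i=\{a:y_{i-1}<\tau_j(a)\le y_i\}$.
The votes of $A_i\cap J_b(y_i)$ arrive at $b$ by time $t$.
The vote of any other $a\in A_i$ can arrive only if $a$ makes a call within time $h$ after the stopping time $\tau_j(a)$.
The mean number of such validators, over all $i$ together, is at most $hm$.

The set $A_i$ is determined by the calls up to $y_i$.
The set $J_b(y_i)$ is independent of those calls and, given its size, is uniform among the sets containing $b$.
The hypergeometric variance bound, (\ref{eq:profile}), and (\ref{eq:back}) show that $|A_i\cap J_b(y_i)|/m$ differs from
\[
\bigl(\Phi_j(u_i)-\Phi_j(u_{i-1})\bigr)\,\sigma(v-u_i-G_b)
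\]
by a term that tends to zero in probability.
The fraction of validators outside all $A_i$ tends to $\Phi_j(u_0)+1-\Phi_j(u_n)$.
We sum over $i$, let $m\to\infty$, and then make the grid wider and finer.
Since $\sigma$ is Lipschitz, we obtain
\[
n_b/m-\Psi_j(v-G_b)\to0
\]
in probability.
The limit law of $G_b$ is continuous, so the events
\begin{equation}
\{\tau_{j+1}(b)\le t\}\quad\text{and}\quad\{G_b\le v-c_{j+1}\} \label{eq:events}
\end{equation}
differ with probability $o(1)$.
By symmetry, this is uniform in $b\ne\ell$.

The backward search that determines $G_b$ inspects only calls into the at most $k$ validators that it finds.
Two independent searches from $b\ne b'$ find disjoint sets except with probability $O(k^2/m)=o(1)$, and in that case they can be realized in one system of calls.
Thus $G_b$ and $G_{b'}$ are asymptotically independent.
By Chebyshev's inequality, the fraction of validators with $G_b\le v-c_{j+1}$ tends to $\Gamma(v-c_{j+1})$.
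Together with (\ref{eq:events}), this proves (\ref{eq:profile}) for $j+1$.

Finally, apply (\ref{eq:events}) with $j=r-1$ and $b=d$.
For each $v$, the event $\{\tau_r-t_0-r\ln m\le v\}$ agrees, up to probability $o(1)$, with an event that is independent of $t_0$ and whose probability tends to $\Gamma(v-c_r)$.
Hence $(t_0-\ln m,\ \tau_r-t_0-r\ln m)$ converges in law to $(G,\ c_r+G')$.
Adding the two coordinates gives (\ref{eq:law}).

\end{document}
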